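\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Square and Localize: From Refutation to Efficient Online Algorithms}
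\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regret that efficient algorithms can achieve when each prediction depends on the hidden labels of $k$ out of $n$ items, as in online tensor completion. For every $k\ge2$ and $1\le\ell\le n$ we give a deterministic algorithm that runs in time $(en/\ell)^{O(\ell)}$ per round and has regret
$$O\Big(\sqrt{T\,n\,(n/\ell)^{k/2-1}\log(en/\ell)}\Big)$$
against an adaptive adversary who chooses both instances and outcomes. For $k=3$, this lowers the regret attainable in polynomial time from $n\sqrt T$ to $n^{3/4}\sqrt{T\log n}$ and answers a question of Christiano (2014). Under the usual hardness conjecture for noisy $k$-XOR, the exponent of $n$ is optimal along the whole tradeoff. Adversarial instances are then no more expensive than uniformly random ones.

A localized version of the algorithm replaces $T$, up to logarithmic factors, by the number of disagreements with the comparator, and so obtains fast rates under bounded noise without tuning. We give applications to tensor completion, to local prediction with arbitrary payoffs, and to the private release of marginals.
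\end{abstract}

\section{Introduction}

Minimax analysis tells us how small the regret of an online learner can be. Rakhlin, Shamir and Sridharan \cite{RSS} showed that upper bounds on the minimax value, in the form of \emph{relaxations}, also produce algorithms, and they derived in this way efficient methods for matrix completion. Such an algorithm is efficient only when its relaxation can be computed. This leaves two basic questions. When the best comparator is hard to find, how much regret must be given up for efficiency? And is the price higher against an adversary than on i.i.d.\ data?

In this paper we address both questions for \emph{local prediction}. There are $n$ items with hidden labels, and every round concerns $k$ of them. The core case is the prediction of entries of a rank-one sign tensor of order $k$, for which the value is of order $\sqrt{nT}$. For $k=2$ efficiency is free: Hazan, Kale and Shalev-Shwartz \cite{HKS} came within a logarithmic factor of the value, Christiano \cite{Chr} removed that factor, and Awasthi et al.\ \cite{ACLR} settled the dependence on the number of labels under planted hardness assumptions. For $k\ge3$, Christiano observed that flattening the tensor gives regret $\sqrt{n^{\lceil k/2\rceil}T}$, and asked whether any efficient algorithm does better. To our knowledge, flattening has remained the best polynomial-time method.

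We show that regret $O(\sqrt{n^{k/2}\,T\log n})$ is attainable in polynomial time for every $k$. With more time the regret decreases smoothly, and it reaches the order of the value at time $2^{O(n)}$ (Theorem~\ref{thm:main}). Improving the exponent of $n$ anywhere on this curve would give a better algorithm for noisy $k$-XOR on uniformly random equations (Proposition~\ref{prop:hard}). We also show that the analysis can be localized at almost no computational cost (Theorem~\ref{thm:local}). We know of no earlier polynomial-time bound of this localized kind, even for $k=2$.

The same curve is known in the offline problem of refuting $k$-XOR formulas. It was obtained for random formulas in \cite{RRS}; see also \cite{WEM,SH} and the lower bounds in \cite{KMOW}. Barak and Moitra \cite{BM} connected refutation with the Rademacher complexity of sum-of-squares relaxations and with tensor completion from random entries, and \cite{FR,LCCX} give further results for stochastic data. Closest to our work are \cite{AGK,GKM,HKM}, which refute formulas with an arbitrary hypergraph and random signs. These results need the whole hypergraph in advance. Turning an offline optimizer into an online algorithm by random perturbation requires some knowledge of, or assumption on, the future instances \cite{RSS,BH}. There is no generic conversion \cite{HK}, and for fast rates there is none even when the instances are known \cite{Wu}.

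From the offline literature we borrow the Cauchy--Schwarz step for odd $k$ \cite{CGL}, the decomposition of a hypergraph by its heavy patterns \cite{GKM,HKM}, and Kikuchi matrices \cite{WEM} in the symmetric-tensor form of Hastings \cite{Has}. The difficulty online is that the matrix used on round $t$ is built from earlier outcomes, so the adversary influences its variance. Our main idea is a finite family of weighted \emph{energies} in which the variance of each member is bounded by the members themselves. The resulting system of inequalities closes, and the learner can enforce all of them at once.

Our upper bounds are unconditional, but their optimality among efficient algorithms rests on a conjecture. We treat $k$ as a constant and do not optimize the dependence on the number of labels. For even $k$ and polynomial time, flattening already has the right exponent, and there only the tradeoff and the localized bound are new.

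The paper is organized as follows. Section~\ref{sec:value} defines the game and states the main theorem and the lower bounds. Section~\ref{sec:tests} gives a meta-algorithm that enforces matrix martingale inequalities on every sequence. Section~\ref{sec:energy} constructs the inequalities that we need, and Section~\ref{sec:local} localizes them. Section~\ref{sec:examples} contains applications. All proofs are in the Appendix.

\paragraph{Notation:} We write $[n]=\{1,\ldots,n\}$. The integer $k\ge2$ is fixed, and the constants hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $k$. The coordinates $x(1),\ldots,x(k)$ of $x\in[n]^k$ are indexed by \emph{modes}. Two tuples \emph{agree on} $K\subseteq[k]$ if they coincide in all modes of $K$. The positive semidefinite order is $\preceq$. The degree of a function on a discrete cube is the degree of its multilinear expansion.

\section{Value and the Relaxed Game}
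\label{sec:value}

On round $t=1,\ldots,T$, Nature presents $x_t\in[n]^k$, the learner predicts $p_t\in[-1,1]$, and Nature reveals $y_t\in[-1,1]$. Nature may use everything that has happened so far. The regret with respect to $f:[n]^k\to[-1,1]$ is
$$\Reg_T(f)=\sum_{t=1}^T y_t\,\big(f(x_t)-p_t\big).$$
For $y_t\in\{\pm1\}$ this is regret under absolute loss, and other convex losses reduce to it by linearization. The horizon $T$ is known.

For $z=(z^1,\ldots,z^k)\in\{\pm1\}^{kn}$ let $\chi_x(z)=z^1_{x(1)}\cdots z^k_{x(k)}$, and write $\chi_t=\chi_{x_t}$. The basic class is
$$\F=\big\{x\mapsto\chi_x(z)\ :\ z\in\{\pm1\}^{kn}\big\}.$$
It has at most $2^{kn}$ elements and shatters $n$ instances, so its value is of order $\sqrt{nT}$ for $T\ge n$.

We compete with a larger class, the sum-of-squares relaxation of $\F$. Fix $\ell\in[n]$. A \emph{pseudo-expectation} is a linear functional $\pE$ on functions of $z$ of degree at most $2k\ell$ such that $\pE1=1$ and $\pE g^2\ge0$ whenever $\deg g\le k\ell$. It satisfies the Cauchy--Schwarz inequality on functions of degree at most $k\ell$. Let $\F_\ell$ be the class of all maps $x\mapsto\pE\chi_x$. These maps take values in $[-1,1]$, and $\conv\F\subseteq\F_\ell$. Define
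$$d_\ell=n\,(n/\ell)^{k/2-1}\log(en/\ell).$$

\begin{theorem}
\label{thm:main}
For every $\ell\in[n]$ there is a deterministic algorithm that uses $(en/\ell)^{O(\ell)}$ arithmetic operations per round and guarantees, on every sequence,
$$\sup_{f\in\F_\ell}\Reg_T(f)\lesssim\sqrt{d_\ell\,T}.$$
In particular, regret $O(n^{k/4}\sqrt{T\log(en)})$ is attainable in polynomial time.
\end{theorem}

Up to logarithmic factors, this is the value of the relaxed game. The lower bound follows from the construction of Grigoriev and Schoenebeck \cite{Gri,Sch}, and we include a proof for completeness.

\begin{proposition}
\label{prop:value}
For every learner, with no limit on computation, there is a sequence on which
$$\En\sup_{f\in\F_\ell}\Reg_T(f)\gtrsim\min\Big\{T,\ \sqrt{d_\ell\,T/\log^{k/2}(en)}\Big\}.$$
\end{proposition}

For the original class $\F$, the obstacle is computational. In the \emph{noisy $k$-XOR problem} one receives $m$ independent uniform $k$-tuples $x_i$ of distinct elements of $[n]$, together with signs $b_i$. In the null case the signs are independent and uniform. In the planted case $b_i=\prod_j z_{x_i(j)}$ for a uniform hidden $z\in\{\pm1\}^n$, and each sign is then flipped independently with probability $1/4$.

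\begin{proposition}
\label{prop:hard}
Let $m\le T$. Suppose a possibly randomized learner has $\En\,\Reg_T(f)\le\sqrt{mT}/100$ for every $f\in\F$ and every fixed sequence. Then one run of the learner distinguishes the two cases of noisy $k$-XOR with $m$ equations, with advantage at least $1/8$.
\end{proposition}

For $k\ge3$, $\beta\in[0,1)$ and $\delta>0$, it is conjectured that no algorithm running in time $\mathrm{poly}(n)\exp(n^\beta)$ has constant advantage when $m\le n^{1+(1-\beta)(k/2-1)-\delta}$. Hypotheses of this kind go back to \cite{Fei,Ale}, and the lower bounds of \cite{KMOW} support this quantitative form. Under the conjecture, for polynomially bounded $T$, no learner with that running time improves on $\min\{T,\sqrt{d_\ell T}\}$ with $\ell=\lceil n^\beta\rceil$ by a factor $n^{\Omega(1)}$.

\section{Matrix Tests and the Basic Meta-Algorithm}
\label{sec:tests}

A \emph{test} is a rule that outputs, on each round, two symmetric $N\times N$ matrices $G_t(+1)$ and $G_t(-1)$. They may depend on $x_t$ and on the entire past. If they are equal we write $G_t$. On round $t$, the symbol $\En_b$ denotes expectation over a sign $b$ with mean $p_t$.

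The algorithm below makes the outcomes satisfy, for each of several tests, the inequality that random signs would satisfy. It is an instance of defensive forecasting \cite{VTS} with a trace-exponential potential of the kind used in \cite{FRS}. Let $\psi(a)=e^{-a^2/2}\sinh a$, applied to matrices through their eigenvalues.

\begin{algorithm}[h]
\caption{Meta-Algorithm for Tests}
\label{alg:meta}
\begin{algorithmic}
\STATE Parameters: tests $G^1,G^2,\ldots$, finite in number. Initialize $X^i_0=0$ for all $i$.
\FOR{$t=1$ to $T$}
\STATE Receive $x_t$ and compute $g(b)=\sum_i\tr\big[\exp(X^i_{t-1})\,\psi(G^i_t(b))\big]$ for $b=\pm1$
\STATE If $g(1)\ge0$, predict $p_t=1$. Else if $g(-1)\le0$, predict $p_t=-1$. Else predict $p_t=\frac{g(-1)+g(1)}{g(-1)-g(1)}$
\STATE Receive $y_t$. Set $r_t=0$ if $|p_t|=1$ and $p_ty_t>0$, and set $r_t=y_t$ otherwise
\STATE Set $X^i_t=X^i_{t-1}+\En_b\big[r_tG^i_t(b)-\frac12G^i_t(b)^2\big]$ for all $i$
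\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:tests}
Run Algorithm~\ref{alg:meta} with at most $M$ tests, and let $\Lambda\ge\log(MN)$. For every $f$ with values in $[-1,1]$,
\begin{equation}
\label{eq:clip}
\Reg_T(f)\le\sum_{t=1}^Tr_t\,\big(f(x_t)-p_t\big).
\end{equation}
Further, let $v(z)\in\reals^N$ be a unit vector whose entries have degree at most $k\ell$. For every test and every pseudo-expectation,
\begin{equation}
\label{eq:test}
\sum_{t=1}^Tr_t\,\En_b\pE\ip{v}{G_t(b)v}\le\Lambda+\frac12\sum_{t=1}^T\En_b\pE\|G_t(b)v\|^2 .
\end{equation}
\end{lemma}

The algorithm never computes a pseudo-expectation. It remains to choose tests for which the inequalities \eqref{eq:test} bound the right-hand side of \eqref{eq:clip}.

\section{Cells, Pairs and Energies}
\label{sec:energy}

We first describe the idea for $k=3$ and $\ell=1$. Split the rounds into about $n$ groups of size $T/n$, each with a common middle index, and let $Y_C=\sum_{t\in C}r_t\chi_t$ for a group $C$. By Cauchy--Schwarz, $\sum_tr_t\chi_t\lesssim(n\sum_CY_C^2)^{1/2}$. So we want the energy $\sum_CY_C^2$ to be at most about $T\sqrt n$. In a product $\chi_s\chi_t$ within a group, the middle variable cancels. Four variables remain, and they index an entry of an $n^2\times n^2$ matrix. The growth of the energy can therefore be controlled by a test. The variance term of that test turns out to consist of energies again, for the same groups or finer ones, taken at earlier times.

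Let $M$ bound the number of tests to be used, and set
$$\lambda=n/\ell,\qquad D=\lambda^{k/2},\qquad\Lambda=\log M+k\ell\log(2en/\ell),\qquad B=\Lambda D .$$
Let $j_0=\lceil k/2\rceil$. A \emph{type} is a set $K\subseteq[k]$ that contains $j_0$. Put
$$\phi_K=\max\{1,\ D/\lambda^{|K|}\}.$$

\subsection{Cells}

A \emph{layer} with parameter $\theta\ge1$ receives at most $8\theta B$ rounds and groups them as they arrive. Put
$$\Delta_K=\lceil\theta\phi_K\rceil,\qquad H_K=2^{k+1}\Delta_K\le2^{k+2}\theta\phi_K .$$
When round $t$ arrives, call a type $K$ \emph{heavy} if $K=\{j_0\}$, or if the instances of at least $H_K$ earlier rounds of the layer agree with $x_t$ on $K$. Assign to round $t$ a heavy type of largest cardinality, breaking ties by a fixed rule.

The rounds of type $I$ whose instances agree on $I$ form a \emph{queue}. Each queue is cut into consecutive \emph{cells} of $\Delta_I$ rounds, the last of which may be incomplete. For $K\supseteq I$, agreement on $K$ splits each cell into \emph{$K$-subcells}. The $I$-subcells are the cells themselves.

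\begin{lemma}
\label{lem:cells}
In a layer with parameter $\theta$:
\begin{enumerate}
\item[(a)] every $K$-subcell has at most $H_K$ rounds;
\item[(b)] there are at most $9B/\phi_I$ cells of type $I$;
\item[(c)] at most $4\theta B$ rounds lie in the first cell of their queue.
\end{enumerate}
\end{lemma}

\subsection{Matrices for Pairs of Rounds}

Let $\cH_0$ be the space of symmetric tensors in $(\reals^n)^{\otimes\ell}$. All tests act on $\cH=\cH_0^{\otimes k}$. Its dimension is $N=\binom{n+\ell-1}{\ell}^k\le(2en/\ell)^{k\ell}$, so $\Lambda\ge\log(MN)$. We always apply \eqref{eq:test} with
$$v(z)=\bigotimes_{j=1}^k\big(z^j/\sqrt n\big)^{\otimes\ell}.$$
For $i,i'\in[n]$ define an operator on $\cH_0$ by
$$A_{ii'}=\lambda\sum_{q=1}^\ell\Id^{\otimes(q-1)}\otimes e_ie_{i'}^\top\otimes\Id^{\otimes(\ell-q)} .$$
Its transpose is $A_{i'i}$. For a type $K$ and $a,a'\in[n]^k$, let $A^K_{aa'}$ act as $A_{a(j)a'(j)}$ on each factor $j\notin K$ of $\cH$, and as the identity on the other factors.

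Suppose $x_s$ and $x_t$ agree on $K$. Let $a$ follow $x_s$ in the modes $j\le j_0$ and $x_t$ in the modes $j>j_0$, and let $a'$ do the opposite. Define the symmetric matrices
$$P^K_{s,t}=\tfrac12\big(A^K_{aa'}+A^K_{a'a}\big),\qquad Q^K_{s,t}=\tfrac12\big(A^K_{aa}+A^K_{a'a'}\big).$$

\begin{lemma}
\label{lem:pairs}
Fix a type $K$, a round $t$, and a set $S$ of rounds whose instances agree with $x_t$ on $K$. For $s\in S$ put $w_s=Q^K_{s,t}v$. Then
$$\ip{v}{w_s}=1,\qquad P^K_{s,t}v=\chi_s\chi_t\,w_s .$$
The Gram matrix $\Gamma=(\ip{w_s}{w_{s'}})_{s,s'\in S}$ does not depend on $z$, and
\begin{equation}
\label{eq:gram}
\Gamma\preceq2^kD\sum_{K'\supseteq K}\frac{\phi_K}{\phi_{K'}}\,\Pi_{K'},\qquad\text{where }\ \Pi_{K'}(s,s')=\ind{x_s\text{ and }x_{s'}\text{ agree on }K'} .
\end{equation}
\end{lemma}

\subsection{The Energy Tests}

Fix a layer and types $I\subseteq K$. For a round $t$ of type $I$, let $C^K_t$ be its $K$-subcell, and let $\pos_K(t)\in[H_K]$ be the rank of $t$ in that subcell. Define the weight
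$$\omega^K_t=1+\sum_{K':\ I\subseteq K'\subseteq K}\Big(1-\frac{\pos_{K'}(t)}{H_{K'}}\Big)\in[1,2^k].$$
The weight decreases along a subcell, and it also records how far each coarser subcell has advanced. This is what allows one weighted energy to control the partial sums at earlier times.

The \emph{energy test} $(I,K)$ of the layer outputs
\begin{equation}
\label{eq:energytest}
G_t=\eta_K\,\omega^K_t\sum_{s\in C^K_t,\ s<t}r_s\,P^K_{s,t},\qquad\eta_K=\frac{\Lambda}{2^{5k+3}\,\theta B\phi_K},
\end{equation}
on the rounds of type $I$ in the layer, and zero on all other rounds. A layer has $3^{k-1}$ energy tests. For a set $C$ of rounds, write $Y_C=\sum_{t\in C}r_t\chi_t$.

\begin{lemma}
\label{lem:energy}
Suppose the tests of Algorithm~\ref{alg:meta} include the energy tests of a layer with parameter $\theta$. Then for every type $I$ and every pseudo-expectation,
$$\sum_{\text{cells }C\text{ of type }I}\pE\,Y_C^2\lesssim\theta B\phi_I .$$
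\end{lemma}

The factor $\phi_I$ here cancels against the number of cells in Lemma~\ref{lem:cells}(b). The algorithm of Theorem~\ref{thm:main} uses a single layer with $\theta=T/B$, its energy tests, and one further test that controls $\sum_tr_tp_t$.

\section{Localized Bounds and Fast Rates}
\label{sec:local}

A second aim of \cite{RSS} is to exploit benign sequences by localizing the analysis. We measure the distance between the learner and a comparator by
$$V_T(f)=\sum_{t=1}^T\big(1-p_tf(x_t)\big)\in[0,2T].$$
If the learner outputs a random sign with mean $p_t$, then for $f\in\F$ this is twice the expected number of disagreements with $f$.

\begin{theorem}
\label{thm:local}
For every $\ell\in[n]$ there is a deterministic algorithm that uses $(en/\ell)^{O(\ell)}\log(2T)$ arithmetic operations per round and guarantees, on every sequence and for all $f\in\F_\ell$,
$$\Reg_T(f)\lesssim\log(2T)\sqrt{\bar d_\ell\,V_T(f)}+\bar d_\ell,\qquad\text{where }\ \bar d_\ell=d_\ell\log\log(16T).$$
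\end{theorem}

Second-order bounds of this form are known for experts that can be enumerated \cite{GSV}. They give fast rates under noise.

\begin{corollary}
\label{cor:noise}
Suppose that for some $f\in\F$ and $h\in(0,1]$, the conditional mean of $y_tf(x_t)$ given the past and $x_t$ is always at least $h$. The instances may be chosen adversarially. Then the algorithm of Theorem~\ref{thm:local}, which does not know $h$, satisfies
$$\En V_T(f)\lesssim\frac{\bar d_\ell\log^2(2T)}{h^2},\qquad\En\,\Reg_T(f)\lesssim\frac{\bar d_\ell\log^2(2T)}{h}.$$
\end{corollary}

We now describe the algorithm. Let $J=\lceil\log_2(2T)\rceil$ and $M=3^kJ$. We use $J$ layers, with $\theta=2^{J-1},\ldots,2,1$. Every round enters the first of them. A round that lands in the first cell of its queue also enters the next layer, if there is one. Otherwise it is \emph{settled} in the current layer. By Lemma~\ref{lem:cells}(c) and induction, the layer with parameter $\theta$ receives at most $8\theta B$ rounds, and at most $4B$ rounds are never settled.

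Let round $t$ be settled in a cell $C$ of type $I$. The preceding cell $C^-$ of its queue is complete, and we use the learner's own predictions on it as a reference:
$$m_C=\frac1{\Delta_I}\sum_{s\in C^-}p_s\chi_s .$$
We then split
\begin{equation}
\label{eq:split}
\chi_t-p_t=(m_C\chi_t-p_t)+(1-m_C)\chi_t .
\end{equation}
In the second term, $1-m_C$ is small when the learner agrees with $z$, and the energy tests suffice. In the first term the variables in the modes of $I$ cancel, so it can be tested directly. For each $\gamma\in\{1,\frac12,\ldots,2^{-J}\}$ we add the test
\begin{equation}
\label{eq:localtest}
G_t(b)=-\frac{\gamma\,b}{D\Delta_I}\sum_{s\in C^-}\big(Q^I_{s,t}-b\,p_s\,P^I_{s,t}\big),
\end{equation}
which is zero on rounds that are never settled. Each summand is a signed Laplacian, and it annihilates $v$ when $b=\chi_t$ and $p_s=\chi_s$. Laplacians play a related role for offline planted formulas in \cite{GHKM}. The algorithm of Theorem~\ref{thm:local} is Algorithm~\ref{alg:meta} with these tests and the energy tests of all layers.

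\section{Examples}
\label{sec:examples}

\subsection{Tensor Completion}

Let $\mathcal W_\tau$ be the set of tensors $\sum_ic_i\,u^1_i\otimes\cdots\otimes u^k_i$ with $\sum_i|c_i|\le\tau$ and $\|u^j_i\|_\infty\le1$. For $k=2$ this is, up to a constant factor, a ball of the max-norm. On each round Nature picks an entry $x_t$, the learner predicts a number $\hat y_t$, and Nature reveals a convex $\rho$-Lipschitz function $\mathrm{loss}_t$. Entries may repeat, and nothing is known about them in advance.

\begin{corollary}
\label{cor:tensor}
In the running time of Theorem~\ref{thm:main}, the learner can guarantee
$$\sum_{t=1}^T\mathrm{loss}_t(\hat y_t)-\inf_{W\in\mathcal W_\tau}\sum_{t=1}^T\mathrm{loss}_t(W(x_t))\lesssim\rho\,\tau\sqrt{d_\ell\,T}.$$
\end{corollary}

\subsection{Local Prediction with Arbitrary Payoffs}

In Christiano's problem \cite{Chr} there are $n$ items and $L$ labels. Nature presents a $k$-tuple of items, the learner picks a distribution $q_t$ on $[L]^k$, and Nature reveals a table $c_t:[L]^k\to[-1,1]$. The learner earns $\ip{c_t}{q_t}$ and competes with the best fixed labeling $[n]\to[L]$.

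\begin{corollary}
\label{cor:labels}
Regret $O(L^k\sqrt{d_\ell\,T})$ is attainable in time $L^{O(1)}(en/\ell)^{O(\ell)}$ per round.
\end{corollary}

For a constant number of labels and every odd $k$, the case $\ell=1$ improves the bound of \cite{Chr} by a factor of order $n^{1/4}/\sqrt{\log n}$.

\subsection{Private Release of Marginals}

Consider a data set whose rows lie in $\{0,1\}^n$. A $k$-way marginal is the fraction of rows that satisfy a given conjunction of $k$ literals. We use the following result of Gupta, Roth and Ullman \cite{GRU}. Suppose a deterministic learner is updated only on counting queries that it answers with error at least $\alpha/2$, is told the sign of the error, and can be updated at most $U$ times. Then it yields, with polynomial overhead, an $(\varepsilon,\delta)$-differentially private mechanism that answers $q$ queries within $\alpha$ with probability $0.99$, given $O(\sqrt U\log(1/\delta)\log(2q)/(\varepsilon\alpha))$ rows. Here $\alpha,\varepsilon,\delta\in(0,1/2]$.

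\begin{corollary}
\label{cor:private}
All $k$-way marginals can be released within error $\alpha$, with probability $0.99$ and $(\varepsilon,\delta)$-differential privacy, from
$$O\big(\sqrt{d_\ell}\,\log(1/\delta)\log(2n)/(\varepsilon\alpha^2)\big)$$
rows, in time polynomial in $(en/\ell)^\ell$ and the number of rows.
\end{corollary}

In polynomial time this is about $n^{k/4}$ rows, compared with $n^{\lceil k/2\rceil/2}$ for the mechanism of Dwork, Nikolov and Talwar \cite{DNT}.

\appendix

\section{PROOFS}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tests}}]
If $r_t\ne y_t$, then $|p_t|=1$ and $p_ty_t>0$. In that case $y_t(f(x_t)-p_t)\le0=r_t(f(x_t)-p_t)$. This proves \eqref{eq:clip}.

For real $a$ and $|r|\le1$, convexity in $r$ and $\cosh a\le e^{a^2/2}$ give
$$e^{ra-a^2/2}\le e^{-a^2/2}(\cosh a+r\sinh a)\le1+r\psi(a).$$
Let $\Phi_t=\sum_i\tr\exp(X^i_t)$. By convexity of the trace exponential and the Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$,
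$$\Phi_t\le\sum_i\En_b\tr\Big[\exp(X^i_{t-1})\exp\big(r_tG^i_t(b)-\tfrac12G^i_t(b)^2\big)\Big]\le\Phi_{t-1}+r_t\,\En_bg(b).$$
In the first case of the algorithm, $\En_bg(b)\ge0$ and $r_t\le0$. In the second, $\En_bg(b)\le0$ and $r_t\ge0$. In the third, $|p_t|<1$ and $\En_bg(b)=0$. Hence $\Phi_T\le\Phi_0\le MN$, and so $X^i_T\preceq\Lambda\,\Id$ for every $i$. The matrix $\pE vv^\top$ is positive semidefinite with trace one. Therefore $\pE\ip{v}{X^i_Tv}\le\Lambda$, which is \eqref{eq:test}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cells}}]
(a) A cell of type $I$ has at most $\Delta_I\le H_I$ rounds. If $K\supsetneq I$, then $K$ was not heavy when the last round of the subcell arrived. So fewer than $H_K$ rounds of the subcell precede that round.

(b) The queues of a type $I\ne\{j_0\}$ have distinct patterns on $I$, and each pattern is shared by at least $H_I$ rounds of the layer. So there are at most $8\theta B/H_I\le B/\phi_I$ such queues. For $I=\{j_0\}$ there are at most $n$ queues, and $n\phi_I=nD/\lambda=\ell D\le B$. Each queue has at most one incomplete cell, and there are at most $8\theta B/\Delta_I\le8B/\phi_I$ complete cells.

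(c) The first cells of type $\{j_0\}$ hold at most $n\Delta_{\{j_0\}}\le2\theta B$ rounds. Those of any other type $I$ hold at most $8\theta B\Delta_I/H_I=8\theta B/2^{k+1}$ rounds. There are fewer than $2^{k-1}$ other types, so together they contribute at most $2\theta B$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pairs}}]
Consider first a single mode, with $z\in\{\pm1\}^n$ and $v_0=(z/\sqrt n)^{\otimes\ell}$. Let $\zeta_i$ be the sum, over $q\in[\ell]$, of the tensor $v_0$ with its $q$th factor replaced by $e_i$. Then
$$A_{ii'}v_0=\frac{\lambda z_{i'}}{\sqrt n}\,\zeta_i,\qquad\ip{v_0}{\zeta_i}=\frac{\ell z_i}{\sqrt n},\qquad\ip{\zeta_i}{\zeta_{i'}}=\ell\,\ind{i=i'}+\frac{\ell(\ell-1)}{n}z_iz_{i'} .$$
Put $u_i=A_{ii}v_0$ and $\kappa=1-1/\ell$. Since $\lambda\ell=n$,
$$A_{ii'}v_0=z_iz_{i'}u_i,\qquad\ip{v_0}{u_i}=1,\qquad\ip{u_i}{u_{i'}}=\kappa+\lambda\ind{i=i'} .$$
Now take tensor products, and put $u_a=A^K_{aa}v$ for $a\in[n]^k$. For any two tuples $a$ and $\tilde a$,
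\begin{equation}
\label{eq:inner}
\ip{v}{u_a}=1,\qquad\ip{u_a}{u_{\tilde a}}=\prod_{j\notin K}\big(\kappa+\lambda\ind{a(j)=\tilde a(j)}\big).
\end{equation}
Let $a_s,a'_s$ be the two tuples formed from $x_s$ and $x_t$. As $x_s$ and $x_t$ agree on $K$, we have $\prod_{j\notin K}z^j_{a_s(j)}z^j_{a'_s(j)}=\chi_s\chi_t$. Hence $w_s=(u_{a_s}+u_{a'_s})/2$ and $P^K_{s,t}v=\chi_s\chi_tw_s$. By \eqref{eq:inner}, $\ip{v}{w_s}=1$ and $\Gamma$ does not depend on $z$.

Let $\Gamma_1$ and $\Gamma_2$ be the Gram matrices of $(u_{a_s})$ and $(u_{a'_s})$. Convexity of the squared norm gives $\Gamma\preceq(\Gamma_1+\Gamma_2)/2$. Let $K_-$ and $K_+$ be the sets of modes outside $K$ that lie below and above $j_0$. Each has at most $k/2$ elements. The tuples $a_s$ all coincide on $K_+$, and $a_s$ follows $x_s$ on $K_-$. Expanding \eqref{eq:inner},
$$\Gamma_1=(\kappa+\lambda)^{|K_+|}\sum_{R\subseteq K_-}\kappa^{|K_-|-|R|}\lambda^{|R|}\,\Pi_{K\cup R}\ \preceq\ 2^k\sum_{R\subseteq K_-}\lambda^{|K_+|+|R|}\,\Pi_{K\cup R},$$
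because $0\le\kappa\le1\le\lambda$ and every $\Pi_{K'}$ is positive semidefinite. We claim that
$$\lambda^{|K_+|+|R|}\,\phi_{K\cup R}\le D^2/\lambda^{|K|}\le D\phi_K .$$
If $\phi_{K\cup R}=1$, the left side is at most $\lambda^{k-|K|}=D^2/\lambda^{|K|}$. Otherwise it equals $\lambda^{|K_+|}D/\lambda^{|K|}$, and $\lambda^{|K_+|}\le D$. This proves the claim, so $\Gamma_1$ satisfies \eqref{eq:gram}. The same argument with $K_-$ and $K_+$ exchanged applies to $\Gamma_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:energy}}]
Fix $I$ and $\pE$. All sums over rounds in this proof range over the rounds of type $I$ in the layer. For $K\supseteq I$, write $Y^K_{\le t}=Y_{C^K_t\cap[t]}$ and $Y^K_{<t}=Y_{C^K_t\cap[t-1]}$. Define the weighted energies and their largest normalized value by
$$\cE_K=\sum_t\omega^K_t\,\pE\big[(Y^K_{\le t})^2-(Y^K_{<t})^2\big],\qquad\mu=\max_{K\supseteq I}\frac{\cE_K}{\theta B\phi_K}.$$

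\emph{Step 1: what the energies control.} Fix $K'\supseteq I$. Let $s^+$ be the successor of $s$ in its $K'$-subcell, and put $\omega^{K'}_{s^+}=0$ if there is none. Summation by parts gives
\begin{equation}
\label{eq:abel}
\cE_{K'}=\sum_s\big(\omega^{K'}_s-\omega^{K'}_{s^+}\big)\,\pE(Y^{K'}_{\le s})^2 .
\end{equation}
If $s$ has no successor, its coefficient is at least one. Otherwise $s$ and $s^+$ share a $K$-subcell for every $K$ with $I\subseteq K\subseteq K'$, and the coefficient is the sum over these $K$ of the positive numbers $(\pos_K(s^+)-\pos_K(s))/H_K$. Thus every term of \eqref{eq:abel} is nonnegative. Taking $K'=I$ and keeping only the last round of each cell, we see that the sum in the lemma is at most $\cE_I$. It suffices to show that $\mu\lesssim1$.

Next, for $I\subseteq K\subseteq K'$,
\begin{equation}
\label{eq:past}
\sum_t\ \sum_{K'\text{-subcells }C\subseteq C^K_t}\pE\,Y_{C\cap[t-1]}^2\le H_K\,\cE_{K'} .
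\end{equation}
Indeed, every term on the left with $C\cap[t-1]\neq\emptyset$ equals $\pE(Y^{K'}_{\le s})^2$, where $s$ is the last round of $C\cap[t-1]$. If $s$ has a successor, it arises once for each $t\in C^K_s$ with $s<t\le s^+$, that is, $\pos_K(s^+)-\pos_K(s)$ times. If it has none, it arises at most $H_K$ times, by Lemma~\ref{lem:cells}(a). In both cases the count is at most $H_K$ times the coefficient in \eqref{eq:abel}.

\emph{Step 2: the variance of a test.} Let $G_t$ be the energy test $(I,K)$. By Lemma~\ref{lem:pairs},
$$G_tv=\eta_K\,\omega^K_t\,\chi_t\sum_{s\in C^K_t,\ s<t}r_s\chi_s\,w_s,\qquad\ip{v}{G_tv}=\eta_K\,\omega^K_t\,\chi_tY^K_{<t} .$$
So $\|G_tv\|^2=(\eta_K\omega^K_t)^2\,\xi^\top\Gamma\xi$, where $\xi_s=r_s\chi_s$. The entries of $\xi$ have degree at most $k$, so $\pE\xi\xi^\top\succeq0$ and we may apply \eqref{eq:gram} under $\pE$. Moreover, $\pE\,\xi^\top\Pi_{K'}\xi$ is the inner sum in \eqref{eq:past}. Therefore
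$$\sum_t\pE\|G_tv\|^2\le\eta_K^2\,4^k\,2^kD\sum_{K'\supseteq K}\frac{\phi_K}{\phi_{K'}}\,H_K\,\cE_{K'}\le2^{5k+2}\,\eta_K^2\,\mu\,\frac{(\theta B\phi_K)^2}{\Lambda}.$$
The last step uses $\cE_{K'}\le\mu\theta B\phi_{K'}$, $H_K\le2^{k+2}\theta\phi_K$, $D=B/\Lambda$, and the fact that there are at most $2^k$ sets $K'$.

\emph{Step 3: closing the system.} We have $(Y^K_{\le t})^2-(Y^K_{<t})^2=r_t^2+2r_t\chi_tY^K_{<t}$, and the layer has at most $8\theta B$ rounds. By \eqref{eq:test}, Step 2, and the choice of $\eta_K$ in \eqref{eq:energytest},
\begin{align*}
\cE_K&\le2^{k+3}\theta B+\frac2{\eta_K}\sum_tr_t\,\pE\ip{v}{G_tv}\\
&\le2^{k+3}\theta B+\frac{2\Lambda}{\eta_K}+2^{5k+2}\,\eta_K\,\mu\,\frac{(\theta B\phi_K)^2}{\Lambda}\ \le\ \Big(2^{k+3}+2^{5k+4}+\frac\mu2\Big)\,\theta B\phi_K .
\end{align*}
This holds for every $K\supseteq I$, and $\mu$ is finite. Hence $\mu\le2^{k+4}+2^{5k+5}$.
\end{proof}

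\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $M=3^k$, so that $B\lesssim d_\ell$. If $T\le B$, predicting zero has regret at most $T\le\sqrt{BT}$. Otherwise send all rounds to one layer with $\theta=T/B$. Run Algorithm~\ref{alg:meta} with its energy tests and with the test $G_t(b)=-b\sqrt{2\Lambda/T}\,\Id$. For this last test, \eqref{eq:test} gives
$$-\sum_tr_tp_t\le\sqrt{2\Lambda T}\le\sqrt{2BT}.$$
Let $f(x)=\pE\chi_x$. By Cauchy--Schwarz and Lemmas~\ref{lem:cells}(b) and~\ref{lem:energy},
$$\sum_tr_tf(x_t)=\sum_I\ \sum_{C\text{ of type }I}\pE\,Y_C\le\sum_I\Big(\frac{9B}{\phi_I}\sum_{C\text{ of type }I}\pE\,Y_C^2\Big)^{1/2}\lesssim B\sqrt\theta=\sqrt{BT}.$$
The regret bound follows from \eqref{eq:clip}.

\paragraph{Running time} The space $\cH_0$ has an orthonormal basis indexed by the vectors $\nu$ of $n$ nonnegative integers with sum $\ell$. In this basis $A_{ii}$ is diagonal with entries $\lambda\nu_i$. For $i\ne i'$, the operator $A_{ii'}$ sends basis element $\nu$ to $\lambda\sqrt{\nu_{i'}(\nu_i+1)}$ times basis element $\nu+e_i-e_{i'}$. The layer needs only $O(n^k)$ counters and, for each current cell, the sum of the $r_s$ at each instance. So the tests can be formed in time polynomial in $N$ and $n^k$, and both are $(en/\ell)^{O(\ell)}$. We count the evaluation of a matrix function as $\mathrm{poly}(N)$ operations. Exact evaluation is not needed: an error of $1/T$ in $g(\pm1)$ on each round raises $\Phi_T$ by at most one, which is absorbed by adding $\log2$ to $\Lambda$.
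\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:local}}]
There are $3^{k-1}J+J+1\le M$ tests, and $B\lesssim\bar d_\ell$. The running time is bounded as before. In addition, we store the sum of the $p_s$ at each instance for the last two cells of each queue.

Fix $f(x)=\pE\chi_x$. Put $\delta_t=1-p_tf(x_t)\ge0$ and $V=V_T(f)=\sum_t\delta_t$. Then
\begin{equation}
\label{eq:delta}
\pE(1-p_t\chi_t)^2\le2\delta_t,\qquad\En_b\pE(1-b\chi_t)^2=2\delta_t .
\end{equation}
Call a cell \emph{settled} if it is not the first in its queue. The settled cells of all layers partition the settled rounds. Within one layer the sets $C^-$ are disjoint, so
\begin{equation}
\label{eq:charge}
\sum_{C\text{ settled}}\ \sum_{s\in C^-}\delta_s\le JV .
\end{equation}
At most $4B$ rounds are never settled. By \eqref{eq:clip} and \eqref{eq:split},
$$\Reg_T(f)\le8B+\underbrace{\sum_{C\text{ settled}}\ \sum_{t\in C}r_t\,\pE(m_C\chi_t-p_t)}_{S_1}+\underbrace{\sum_{C\text{ settled}}\pE\big[(1-m_C)Y_C\big]}_{S_2}.$$

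\emph{The term $S_2$.} The function $1-m_C$ is the average of $1-p_s\chi_s$ over $s\in C^-$. By Cauchy--Schwarz and \eqref{eq:delta}, $|C^-|\,\pE(1-m_C)^2\le2\sum_{s\in C^-}\delta_s$. Since $|C^-|=\Delta_I\ge\theta\phi_I$, Lemma~\ref{lem:energy} shows that the sum of $\pE Y_C^2/|C^-|$ over the settled cells of one layer is $O(B)$. With \eqref{eq:charge},
$$S_2\le\Big(\sum_{C\text{ settled}}|C^-|\,\pE(1-m_C)^2\Big)^{1/2}\Big(\sum_{C\text{ settled}}\frac{\pE Y_C^2}{|C^-|}\Big)^{1/2}\lesssim\sqrt{JV}\sqrt{JB}.$$

\emph{The term $S_1$.} Let $t$ be settled in a cell $C$ of type $I$, and let $G_t(b)$ be the test \eqref{eq:localtest}. Put $\xi_s=p_s\chi_s-b\chi_t$ for $s\in C^-$. By Lemma~\ref{lem:pairs},
$$G_t(b)v=\frac{\gamma\,\chi_t}{D\Delta_I}\sum_{s\in C^-}\xi_s\,w_s,\qquad\En_b\ip{v}{G_t(b)v}=\frac\gamma D\,(m_C\chi_t-p_t).$$
On $C^-$, the matrix $\Pi_{K'}$ is block diagonal, with one all-ones block for each $K'$-subcell. Its norm is therefore at most $H_{K'}\lesssim\theta\phi_{K'}$. By \eqref{eq:gram}, $\|\Gamma\|\lesssim D\theta\phi_I\le D\Delta_I$. Also $\xi_s=(1-b\chi_t)-(1-p_s\chi_s)$ has degree at most $k$, and \eqref{eq:delta} gives $\En_b\pE\xi_s^2\le4(\delta_t+\delta_s)$. Hence
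$$\En_b\pE\|G_t(b)v\|^2\le\frac{\gamma^2\|\Gamma\|}{D^2\Delta_I^2}\sum_{s\in C^-}\En_b\pE\xi_s^2\lesssim\frac{\gamma^2}{D}\Big(\delta_t+\frac1{\Delta_I}\sum_{s\in C^-}\delta_s\Big).$$
Since $|C|\le\Delta_I$, inequality \eqref{eq:charge} bounds the sum of these terms over all settled rounds by $O(\gamma^2JV/D)$. Multiplying \eqref{eq:test} by $D/\gamma$, we get
$$S_1\lesssim B/\gamma+\gamma JV\qquad\text{for every }\gamma\in\{1,\tfrac12,\ldots,2^{-J}\}.$$
If $JV\le B$, take $\gamma=1$. Otherwise $\sqrt{B/(JV)}$ lies in $[2^{-J},1]$, because $B\ge1$ and $JV\le2JT\le4^J$, and we take $\gamma$ within a factor of two of it. In both cases $S_1\lesssim\sqrt{JBV}+B$. Altogether, $\Reg_T(f)\lesssim J\sqrt{BV}+B$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:value}}]
Let $\sigma=\lceil2k\ell\log(kn+1)\rceil$ and $m=\lfloor n^{k/2}/(8e(2\sigma)^{k/2-1})\rfloor$. We show that $\F_\ell$ takes all sign patterns on some $m$ instances. Draw $x_1,\ldots,x_m$ independently and uniformly. For $\alpha\subseteq[m]$, let $\partial\alpha$ be the set of variables that occur an odd number of times in $\prod_{i\in\alpha}\chi_{x_i}$. For a set $U$ of variables, let $z^U$ be their product. If $|\alpha|=s$, Khintchine's inequality gives
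$$\mathbb P(\partial\alpha=U)=\En_z\big[z^U(\En_x\chi_x(z))^s\big]\le\Big(\En\Big|\frac1n\sum_{i=1}^nz^1_i\Big|^s\Big)^k\le(s/n)^{ks/2}.$$
For $1\le s\le2\sigma$ we have $\binom ms(s/n)^{ks/2}\le8^{-s}$. There are at most $(kn+1)^{2k\ell}\le8^\sigma$ sets $U$ with $|U|\le2k\ell$. So with probability at least $5/7$, the following hold for all $\alpha$ with $|\alpha|\le2\sigma$:
\begin{enumerate}
\item[(i)] if $\partial\alpha=\emptyset$, then $\alpha=\emptyset$;
\item[(ii)] if $|\partial\alpha|\le2k\ell$, then $|\alpha|\le\sigma$.
\end{enumerate}
Fix such instances and any $b\in\{\pm1\}^m$. For $|U|\le2k\ell$, put $\pE z^U=\prod_{i\in\alpha}b_i$ if $U=\partial\alpha$ with $|\alpha|\le\sigma$, and $\pE z^U=0$ if there is no such $\alpha$. This is well defined by (i). Call two sets of at most $k\ell$ variables related if their symmetric difference is $\partial\alpha$ for some $|\alpha|\le\sigma$. By (ii) this is an equivalence relation. The matrix $(\pE z^Uz^{U'})$ vanishes between different classes. On the class of $U_0$, again by (ii), its entries are $\pE[z^Uz^{U_0}]\,\pE[z^{U'}z^{U_0}]$. So it is positive semidefinite, and $\pE$ is a pseudo-expectation with $\pE\chi_{x_i}=b_i$.

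One instance is always shattered. Let $m'=\min\{T,\max\{m,1\}\}$. Present each of $m'$ shattered instances $\lfloor T/m'\rfloor$ times with independent uniform signs $y_t$, and set $y_t=0$ afterwards. Then $\En\sum_ty_tp_t=0$, while Khintchine's inequality gives $\En\sup_f\sum_ty_tf(x_t)\gtrsim\sqrt{m'T}$. Finally, $\max\{m,1\}\gtrsim d_\ell/\log^{k/2}(en)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hard}}]
Let $q=\lfloor T/m\rfloor\ge T/(2m)$ and $\gamma=1/(8\sqrt q)$. Present each $x_i$ for a block of $q$ consecutive rounds. On these rounds let $y_t$ be $b_i$ times a fresh random sign with mean $\gamma$. Set $y_t=0$ on the remaining rounds. Let $Z\in[-1,1]$ be the average of $b_ip_t$ over the first $qm$ rounds, where $i$ is the block of $t$. Answer ``planted'' with probability $(1+Z)/2$.

In the planted case, let $f\in\F$ be given by $z^1=\cdots=z^k=z$. Then $\En\,\Reg_T(f)=\gamma qm\,(1/2-\En Z)$. As $\gamma qm\ge\sqrt{mT}/12$, the regret bound gives $\En Z\ge1/2-12/100\ge3/8$.

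In the null case, $b_i$ is independent of $x_i$ and of everything before block $i$. So $\En[b_ip_t]$ is at most the total variation distance between $q$ independent signs of mean $\gamma$ and $q$ independent signs of mean $-\gamma$. The Hellinger affinity of these two laws is $(1-\gamma^2)^{q/2}$, so the distance is at most $\sqrt{1-(1-\gamma^2)^q}\le\gamma\sqrt q=1/8$. The advantage is at least $(3/8-1/8)/2=1/8$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:noise}}]
Since $f(x_t)^2=1$, we have $y_t(f(x_t)-p_t)=y_tf(x_t)\,(1-p_tf(x_t))$. Take expectations, and apply Theorem~\ref{thm:local} and Jensen's inequality:
$$h\,\En V_T(f)\le\En\,\Reg_T(f)\lesssim\log(2T)\sqrt{\bar d_\ell\,\En V_T(f)}+\bar d_\ell .$$
Solving for $\En V_T(f)$ gives the first bound, and substituting it back gives the second.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tensor}}]
A product of vectors with entries in $[-1,1]$ is the mean of a random element of $\F$, obtained by rounding the entries independently to signs. Since $\F=-\F$, we get $\mathcal W_\tau\subseteq\tau\conv\F$. Predict $\hat y_t=\tau p_t$, and feed the algorithm $y_t=-\mathrm{loss}_t'(\hat y_t)/\rho$ for any subgradient $\mathrm{loss}_t'$. By convexity, the regret with respect to $W$ is at most $\rho\tau\,\Reg_T(W/\tau)$.
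\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:labels}}]
For a labeling $\pi$ and $a\in[L]^k$, the function $f_a(x)=\prod_j\ind{\pi(x(j))=a(j)}$ lies in $\conv\F$. The vector $F_t=(f_a(x_t))_a$ is a vertex of the probability simplex, and $\pi$ earns $\ip{c_t}{F_t}$. Run one copy of the algorithm for each $a$, and collect their predictions in a vector $\mathbf p_t$.

We use the constraint reduction of \cite{CO}. Play a point $q_t$ of the simplex that is nearest to $\mathbf p_t$ in $\ell_1$. Let $g_t$ be a subgradient at $\mathbf p_t$ of the $\ell_1$ distance to the simplex, so that $\|g_t\|_\infty\le1$. Both can be found by linear programming. The distance vanishes at $F_t$, so $\|\mathbf p_t-q_t\|_1\le-\ip{g_t}{F_t-\mathbf p_t}$. Therefore
$$\ip{c_t}{F_t-q_t}\le\ip{c_t}{F_t-\mathbf p_t}+\|\mathbf p_t-q_t\|_1\le\ip{c_t-g_t}{F_t-\mathbf p_t}.$$
Feed copy $a$ the outcome $(c_t(a)-g_t(a))/2$, and sum the $L^k$ regret bounds.
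\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:private}}]
Index the $2n$ literals by $[2n]$. As a function on $[2n]^k$, the table $f$ of marginals is an average of products of $\{0,1\}$-valued vectors, so it lies in $\conv\F$. The algorithm of Theorem~\ref{thm:main} can be evaluated on a query without changing its state. On an update, let $y_t$ be the sign of $f(x_t)-p_t$. Each update adds at least $\alpha/2$ to the regret. If the horizon $T$ is a sufficiently large multiple of $d_\ell/\alpha^2$, then $T$ updates would contradict Theorem~\ref{thm:main}. Apply the result of \cite{GRU} with $U=T$ and $q=(2n)^k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGK} J.~Abascal, V.~Guruswami, and P.~K. Kothari. Strongly refuting all semi-random Boolean CSPs. In \emph{SODA}, 2021.

\bibitem{Ale} M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

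\bibitem{ACLR} P.~Awasthi, M.~Charikar, K.~A. Lai, and A.~Risteski. Label optimal regret bounds for online local learning. In \emph{COLT}, 2015.

\bibitem{BM} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.

\bibitem{BH} G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

\bibitem{Chr} P.~Christiano. Online local learning via semidefinite programming. In \emph{STOC}, 2014. arXiv:1403.5287.

\bibitem{CGL} A.~Coja-Oghlan, A.~Goerdt, and A.~Lanka. Strong refutation heuristics for random $k$-SAT. \emph{Combinatorics, Probability and Computing}, 16(1), 2007.

\bibitem{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem{DNT} C.~Dwork, A.~Nikolov, and K.~Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. \emph{Discrete \& Computational Geometry}, 53(3), 2015.

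\bibitem{Fei} U.~Feige. Relations between average case complexity and approximation complexity. In \emph{STOC}, 2002.

\bibitem{FRS} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Online learning: Sufficient statistics and the Burkholder method. In \emph{COLT}, 2018.

\bibitem{FR} D.~J. Foster and A.~Risteski. Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. In \emph{COLT}, 2019.

\bibitem{GSV} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.

\bibitem{GRU} A.~Gupta, A.~Roth, and J.~Ullman. Iterative constructions and private data release. In \emph{TCC}, 2012.

\bibitem{GHKM} V.~Guruswami, J.-T. Hsieh, P.~K. Kothari, and P.~Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. In \emph{FOCS}, 2023.

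\bibitem{GKM} V.~Guruswami, P.~K. Kothari, and P.~Manohar. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. In \emph{STOC}, 2022.

\bibitem{Has} M.~B. Hastings. Classical and quantum algorithms for tensor principal component analysis. \emph{Quantum}, 4, 2020.

\bibitem{HKS} E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.

\bibitem{HK} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.

\bibitem{HKM} J.-T. Hsieh, P.~K. Kothari, and S.~Mohanty. A simple and sharper proof of the hypergraph Moore bound. In \emph{SODA}, 2023.

\bibitem{KMOW} P.~K. Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer. Sum of squares lower bounds for refuting any CSP. In \emph{STOC}, 2017.

\bibitem{LCCX} J.~Li, J.-F. Cai, Y.~Chen, and D.~Xia. Online tensor learning: Computational and statistical trade-offs, adaptivity and optimal regret. arXiv:2306.03372, 2023.

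\bibitem{RRS} P.~Raghavendra, S.~Rao, and T.~Schramm. Strongly refuting random CSPs below the spectral threshold. In \emph{STOC}, 2017.

\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

\bibitem{SH} A.~Schmidhuber and M.~B. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672, 2026.

\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem{VTS} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

\bibitem{WEM} A.~S. Wein, A.~El Alaoui, and C.~Moore. The Kikuchi hierarchy and tensor PCA. In \emph{FOCS}, 2019.

\bibitem{Wu} C.~Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

\end{thebibliography}

\end{document}
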